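# Envelope-Monotone Two-Part Pricing for Energy Communities with Substitutable Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the operating envelopes (OEs) of an energy community are relaxed, its welfare cannot fall, but a member's surplus can. We show that this happens under the two-part pricing of Alahmed, Cavraro, Bernstein, and Tong, and ask whether a welfare-optimal, profit-neutral, and individually rational mechanism can avoid it. We consider $N$ price-taking members with concave utilities and known generation over a finite horizon. Suppose that every member treats energy in different periods as substitutes, as in standard models of lossy batteries and electric vehicles. Then the welfare can be shared so that nobody loses when import capacity is added for any member or for the community. When clearing prices are bounded, the rule is explicit: each member receives its marginal contribution to an infinite one-way queue of copies of the community. For classes of pure consumers that include the linear ones, substitutability is also necessary. With lossless storage, every community can be protected against both import and export relaxations if and only if no export rate exceeds any retail rate. In the original single-period model, a closed-form reward gives this protection. It guarantees every coalition a fraction $1/(N-1)$ of the gain it could obtain alone, and no monotone rule guarantees more.

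## I. Introduction and Background

Distribution system operators (DSOs) protect their networks by limiting how much each customer may import and export. These limits, called operating envelopes (OEs), change with network conditions and widen when the network is reinforced. An energy community pools its members' OEs behind one meter and must decide who benefits from the pooled capacity.

Alahmed, Cavraro, Bernstein, and Tong [1] do this with two-part pricing. A uniform price keeps the community within its OEs, and a lump-sum reward returns the congestion rent according to the members' own OEs. The outcome maximizes welfare, balances the operator's budget, and leaves each member at least as well off as it would be alone under net energy metering (NEM).

A member who collects congestion rent, however, may prefer that the congestion continue. Proposition 2 of [1] (arXiv version) states that each member's value of community increases with the community's import OE. We give a counterexample in §II-D. This raises the question studied here: *can the lump sums be designed so that no member has a reason to oppose a wider envelope, whoever receives it?* The difficulty is that widening one member's OE improves that member's outside option, possibly by much more than it improves welfare. Nobody else may be charged for the difference.

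The community mechanisms we know of do not address this question. They establish individual rationality without OEs [2], with OEs at the members' meters [3], under capacity limitation contracts [4], and with stochastic deferrable demand [5].

The closest work is in fair division. Moulin and Thomson [6] showed that, in general economies, efficiency and the equal-division lower bound are incompatible with everyone benefiting from growth. Moulin [7] showed that, with money and enough substitutability, the Shapley value makes everyone benefit. His goods are owned in common, so there are no private endowments to protect. Ambec [8] studies the equal-share lower bound for one resource with concave benefits, and we claim no novelty for that case. Monotonicity when new participants enter a pool is a different requirement, studied recently in [9]. We are not aware of an earlier rule that, for several substitutable goods, respects arbitrary private endowments and makes every payoff monotone in every endowment.

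Our construction borrows from Ambec and Sprumont [10], who pay each agent along a river its marginal contribution to the agents upstream. One-way transfers cannot attain the community's optimal welfare. We recover it by repeating the community periodically along an infinite river, and we obtain monotonicity by a lattice argument of the kind introduced by Topkis [11].

The contributions are fourfold. First, we construct an import-monotone rule for members with substitutable demand (Theorem 1). Second, we show that no larger class of pure consumers admits such rules (Theorem 2). Third, for lossless storage, we characterize the tariffs under which import and export monotonicity can be combined (Theorem 3). Fourth, in the model of [1], we give a closed-form monotone reward and determine the exact worst-case loss of coalitional stability that monotonicity entails (Theorem 4).

For vectors, $\preceq$, $\vee$, $\wedge$, $[x]^+:=x\vee0$, and $[x]^-:=[-x]^+$ are element-wise, and $[x,y]$ is a box. A function $G$ is *submodular* if $G(x\vee y)+G(x\wedge y)\le G(x)+G(y)$.

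Section II gives the model, §III treats import OEs, and §IV treats both directions. A numerical example is in §V, and §VI concludes. Proofs are in the appendix.

## II. Energy Sharing under OEs: Model, Pricing Axioms, and Monotonicity

### A. Members, Tariff, and OEs

There are members $\mathcal N=\{1,\dots,N\}$ and $T$ periods. Member $i$ chooses its net consumption $z_i$ from a nonempty compact convex set $\mathcal X_i\subset\mathbb R^T$. Its utility $U_i:\mathcal X_i\to\mathbb R$ is concave and upper semicontinuous. Generation is known and is included in $(\mathcal X_i,U_i)$.

For each realization of generation, the model of [1] is a case with $T=1$. There, members have strongly concave, nondecreasing utilities of consumption, and $U_i(z)$ is the best utility attainable with net consumption $z$.

The NEM tariff has retail and export rates $\pi^+\succeq\pi^-\succeq0$, and charges
$$P^{\rm NEM}(z)=\pi^{+\top}[z]^+-\pi^{-\top}[z]^-.$$

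An *OE profile* $e$ consists of member OEs $\underline z_i\preceq0\preceq\overline z_i$ and community OEs satisfying
$$\overline z_{\mathcal N}\succeq\sum_i\overline z_i,\qquad \underline z_{\mathcal N}\preceq\sum_i\underline z_i.$$
We require that every $\mathcal X_i$ meets $[\underline z_i,\overline z_i]$. With $z_{\mathcal N}:=\sum_i z_i$, the standalone benchmark and the maximum welfare are
$$B_i(e):=\max\{U_i(z)-P^{\rm NEM}(z):z\in\mathcal X_i\cap[\underline z_i,\overline z_i]\},$$
$$W(e):=\max\Big\{\sum_iU_i(z_i)-P^{\rm NEM}(z_{\mathcal N}):z_i\in\mathcal X_i,\ z_{\mathcal N}\in[\underline z_{\mathcal N},\overline z_{\mathcal N}]\Big\}.$$

### B. Pricing Axioms

Under two-part pricing, member $i$ pays $p^\top z_i-A_i$. The cost-causation principle of [1] has four axioms. Two concern only the volumetric charge and hold for any uniform price $p\succeq0$. The other two are *individual rationality*, under which each surplus $S_i$ is at least $B_i$, and *profit neutrality*, under which payments sum to $P^{\rm NEM}(z_{\mathcal N})$. Member $i$'s *value of community* is $\mathrm{VoC}_i:=S_i-B_i$.

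**Definition 1 (Sharing rule).** A sharing rule on a set $\mathcal E$ of profiles is a map $S:\mathcal E\to\mathbb R^N$ with $\sum_iS_i(e)=W(e)$ and $S_i(e)\ge B_i(e)$ for all $i$. Unless stated otherwise, $\mathcal E$ contains all profiles.

Every welfare-optimal, individually rational, profit-neutral mechanism induces a sharing rule. Our impossibility results therefore apply to arbitrary payment functions.

### C. Clearing Prices

As in [1], divide the community's spare capacity equally:
$$\overline a_i:=\overline z_i+\frac{\overline z_{\mathcal N}-\sum_j\overline z_j}{N},\qquad \underline a_i:=\underline z_i+\frac{\underline z_{\mathcal N}-\sum_j\underline z_j}{N}.$$
Define
$$\phi_i(p):=\max_{z\in\mathcal X_i}\{U_i(z)-p^\top z\},$$
$$F_i(p):=\phi_i(p)+\overline a_i^\top[p-\pi^+]^+-\underline a_i^\top[\pi^--p]^+.\tag{1}$$
A *clearing price* is a minimizer of $\sum_iF_i$ over $\mathbb R^T$. The price $\pi^*$ of [1] is a nonnegative clearing price, and the surplus assigned there is $F_i(\pi^*)$.

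**Lemma 1 (Duality and implementation).**

(a) $B_i\le F_i(p)$ for every $p$, and $W=\inf_p\sum_iF_i(p)$.

(b) Let $p^*$ be a clearing price and $S$ a sharing rule. Every welfare-optimal schedule consists of best responses to $p^*$. At such a schedule, the rewards $A_i:=S_i-\phi_i(p^*)$ give surpluses $S_i$ and are profit-neutral.

(c) If one schedule lies at least $\delta>0$ inside the community OEs of every profile in $\mathcal E$, then one bounded box contains a clearing price for each of these profiles.

*Proof:* See Appendix A. □

We can thus leave the volumetric price unchanged and design only the sharing rule.

### D. Envelope Monotonicity

**Definition 2 (Monotonicity).** A profile $e'$ is an *import relaxation* of $e$ if the export OEs are unchanged, and every $\overline z_i$ and the spare capacity $\overline z_{\mathcal N}-\sum_i\overline z_i$ weakly increase. A rule is *import-monotone* if $S(e')\succeq S(e)$ for all such pairs. *Export-monotone* is defined symmetrically. A rule with both properties is *fully monotone*.

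The condition on spare capacity means that capacity granted to a member is also granted to the community.

The pricing of [1] is not import-monotone, even when only $\overline z_{\mathcal N}$ changes. Take $T=1$, $\pi^+=1$, no generation, $\overline z_1=\overline z_2=1$, and
$$U_1(z)=8z-\tfrac12z^2\ \text{ on }[0,8],\qquad U_2(z)=4z-\tfrac12z^2\ \text{ on }[0,4].\tag{2}$$
For $E:=\overline z_{\mathcal N}\in[4,10]$, the price is $\pi^*=6-E/2$, and
$$F_2(\pi^*)=\frac{16+12E-E^2}{8}.$$
Since $B_2=2.5$, member 2's value of community falls from $4$ at $E=6$ to $2$ at $E=10$.

In general, when the import OE binds and $\pi^*$ is differentiable,
$$\frac{\partial F_i(\pi^*)}{\partial\overline z_{\mathcal N}}=\frac{\pi^*-\pi^+}{N}+(\overline a_i-z_i)\frac{\partial\pi^*}{\partial\overline z_{\mathcal N}}.$$
The proof of [1, Proposition 2] omits the second term. This does not affect the welfare optimality or individual rationality established there.

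Splitting the total value of community equally does not solve the problem either. An idle member would receive a positive share under congestion and lose it once the others had enough capacity of their own.

## III. Import-Monotone Two-Part Pricing

### A. Substitutable Demand

Member $i$ has *substitutable demand* on a set of prices if $\phi_i$ is submodular there. When best responses are unique, this says that raising the price in one period does not reduce net consumption in another. It always holds when $T=1$. It also holds for the following devices.

A *static device* has a box of feasible net consumptions and a continuous concave utility that is additive over periods. This includes fixed and curtailable generation.

A *storage device* has net consumption $c-d$ and a state satisfying
$$x_t=\rho x_{t-1}+\eta^c c_t-d_t/\eta^d+w_t,\tag{3}$$
where $x_0$, $w$, $\rho\ge0$, and $\eta^c,\eta^d>0$ are given. Each of $c_t,d_t,x_t$ lies in a compact interval that may depend on $t$, and these constraints are assumed feasible. The utility is a sum of continuous concave functions, each of one of these variables. This covers the usual convex models of batteries, electric vehicles, and first-order thermal loads. We call the device *lossless* if $\rho=\eta^c=\eta^d=1$ and its utility depends only on $x_T$.

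**Lemma 2 (Devices).** A member whose net consumption and utility are sums over finitely many static and storage devices has substitutable demand on $\mathbb R^T$.

*Proof:* See Appendix B. □

### B. Queue Pricing Policy

Fix a bounded box $Q=[\underline p,\overline p]$, and extend the member indices periodically by $F_{k+N}:=F_k$. For $i\le j$, let
$$V(i,j):=\min\Big\{\sum_{k=i}^jF_k(p^k):\ \underline p\preceq p^i\preceq p^{i+1}\preceq\dots\preceq p^j\preceq\overline p\Big\},$$
and set $V(j+1,j):=0$.

**Queue pricing policy.** Announce a clearing price $p^*$ and pay the rewards $A_i=S_i^\infty-\phi_i(p^*)$, where
$$S_i^L:=V(i,i+L)-V(i+1,i+L),\qquad S_i^\infty:=\lim_{L\to\infty}S_i^L.\tag{4}$$

The next lemma is the main step. It does not use the particular form (1).

**Lemma 3 (Queue lemma).** Let $F_1,\dots,F_N$ be submodular on $Q$, with $|F_i(p)-F_i(p')|\le\Lambda_i\|p-p'\|_1$. Then $S_i^L$ is nondecreasing in $L$, and the following hold.

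(a) $\min_QF_i\le S_i^L\le F_i(\underline p)$.

(b) If each $F_k$ is replaced by $F_k+D_k$, where $D_k$ is continuous, nonnegative, and nondecreasing on $Q$, then no $S_i^L$ decreases.

(c) With $C:=\|\overline p-\underline p\|_1\sum_i\Lambda_i$, every integer $K\ge1$ satisfies
$$0\le\min_Q\sum_iF_i-\sum_iS_i^{KN}\le\frac CK.$$

*Proof:* See Appendix C. □

**Theorem 1 (Monotone sharing under substitutes).**

(a) Suppose that $Q$ contains a clearing price for every profile in $\mathcal E$, and that all members have substitutable demand on $Q$. Then $S^\infty$ is an import-monotone sharing rule on $\mathcal E$.

(b) Suppose that all members have substitutable demand on $\mathbb R^T$. Then there is an import-monotone sharing rule on the set of all profiles. There is also an export-monotone one.

*Proof:* See Appendix D. □

### C. Structure and Intuitions

*a) The queue.* The constraint $p^k\preceq p^{k+1}$ is dual to letting position $k+1$ pass energy to position $k$, but not conversely. Thus $S_i^L$ is the value that member $i$ adds by joining the receiving end of a queue. It can decline all transfers, which explains individual rationality. More capacity elsewhere makes transfers to it cheaper, which explains monotonicity. Every member has a copy of every other member ahead of it, so a long queue can reproduce the community's trades, which explains efficiency.

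*b) Finite computation.* Each $S_i^L$ is the difference of the values of two convex programs. Stopping at $L=KN$ preserves welfare-optimal scheduling, individual rationality, and monotonicity exactly. The operator then retains a profit between $0$ and $C/K$.

*c) Symmetry.* Averaging (4) over all orderings of the members preserves these properties and makes the rule independent of their labels.

*d) Exchange economies.* Consider agents with quasi-linear utilities $u_i$ on compact sets of bundles, and endowments $\omega_i$ in those sets. Suppose their indirect utilities $\phi_i$ are submodular on a box $Q\subset\mathbb R_+^T$ that contains a competitive price for each endowment profile considered. Apply Lemma 3 to $F_i(p)=\phi_i(p)+p^\top\omega_i\ge u_i(\omega_i)$. The resulting payoffs sum to the maximum welfare, give agent $i$ at least $u_i(\omega_i)$, and are nondecreasing in every $\omega_j$.

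This includes indivisible items with monotone gross substitutes valuations, for which competitive prices exist [12] and indirect utilities are submodular [13]. For divisible goods and equal endowments, it reconciles on this domain the axioms that are incompatible in [6].

### D. Necessity of Substitutability

A *consumer* is a member with $0\in\mathcal X_i\subset\mathbb R_+^T$. It is *linear* if $\mathcal X_i$ is a box and $U_i$ is linear. The following is a maximal-domain result in the style of Gul and Stacchetti [14], whose theorem concerns the existence of equilibrium.

**Theorem 2 (Characterization).** Fix the tariff, and let $\mathcal U$ be a class of consumers containing all linear consumers. Every community drawn from $\mathcal U$ has an import-monotone sharing rule if and only if every consumer in $\mathcal U$ has substitutable demand on $\{p\succeq\pi^+\}$.

More precisely, any consumer that violates this condition can be paired with one linear consumer so that the two have no import-monotone sharing rule.

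*Proof:* See Appendix E. □

## IV. Two-Sided OEs and the Value of Community

### A. Combining Import and Export Monotonicity

The two rules in Theorem 1(b) need not coincide. Whether one rule can serve both purposes depends on the tariff.

**Theorem 3 (Full monotonicity).**

(a) If $\max_t\pi_t^-\le\min_t\pi_t^+$, every community whose members consist of static and lossless storage devices has a fully monotone sharing rule.

(b) Suppose that $\pi_s^->\eta\pi_t^+$ for some $s\ne t$ and $\eta\in(0,1]$. Then some two-member community with static devices and batteries of round-trip efficiency $\eta$ has no fully monotone sharing rule.

In particular, the condition in (a) is necessary and sufficient for its conclusion.

*Proof:* See Appendix F. □

Under the condition in (b), exporting at $s$ and importing at $t$ is better than using the battery, so the two OEs become complements. For $T\ge2$, this occurs under flat NEM with $\pi^-=\pi^+$ positive as soon as $\eta<1$.

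### B. A Closed-Form Reward for One Period

Return to the model of [1]. Let $n_i(\theta)$ be member $i$'s optimal net consumption at price $\theta$. It is continuous and nonincreasing, and $\phi_i'=-n_i$. Write $n_{\mathcal N}:=\sum_in_i$.

Let $p^o$ be the community price without OEs. It equals $\pi^+$ if $n_{\mathcal N}(\pi^+)>0$, and $\pi^-$ if $n_{\mathcal N}(\pi^-)<0$. Otherwise it is a fixed zero of $n_{\mathcal N}$ in $[\pi^-,\pi^+]$. The price $\pi^*$ equals $p^o$ if $n_{\mathcal N}(p^o)$ satisfies the community OEs. Otherwise it is moved until $n_{\mathcal N}(\pi^*)$ equals the violated limit.

For each price outside $[\pi^-,\pi^+]$, define the quotas
$$q_i(\theta):=\begin{cases}\min\{n_i(\theta),\ \overline z_i+\kappa(\theta)\},&\theta>\pi^+,\\ \max\{n_i(\theta),\ \underline z_i-\kappa(\theta)\},&\theta<\pi^-.\end{cases}$$
Here $\kappa(\theta)\in[0,\infty]$ is the largest value for which $\sum_iq_i\le\overline z_{\mathcal N}$ in the first case, and $\sum_iq_i\ge\underline z_{\mathcal N}$ in the second. At each price, this is the rationing used by the uniform reallocation rule [15].

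**Single-period pricing policy.** Charge $\pi^*$ and pay
$$A_i:=\int_{p^o}^{\pi^*}q_i(\theta)\,d\theta.\tag{5}$$

The reward of [1] integrates the constant $\overline a_i$ or $\underline a_i$ over the same interval. In (5), a member earns rent only on capacity that it would have used at each intermediate price. The reward vanishes without congestion. It can be negative, for example for a net producer during import congestion.

For a coalition $\mathcal C\subseteq\mathcal N$, let $W_{\mathcal C}$ be its welfare as a separate community holding the sum of its members' OEs. A rule is *$\alpha$-stable* if, for all profiles and coalitions,
$$\sum_{i\in\mathcal C}\mathrm{VoC}_i\ge\alpha\Big(W_{\mathcal C}-\sum_{i\in\mathcal C}B_i\Big).$$
The rule of [1] is $1$-stable, because $\sum_{i\in\mathcal C}F_i(\pi^*)\ge W_{\mathcal C}$ by Lemma 1(a) applied to $\mathcal C$.

**Theorem 4 (Monotonicity and stability).** In the single-period model of [1] with $N\ge2$, the policy (5) is welfare-optimal, satisfies the four cost-causation axioms, is fully monotone, and is $1/(N-1)$-stable. For every $\alpha>1/(N-1)$, some $N$-member community in that model has no import-monotone, $\alpha$-stable sharing rule.

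*Proof:* See Appendix G. □

## V. Numerical Example

The table gives exact values for the community (2), whose benchmarks are $B_1=6.5$ and $B_2=2.5$. Each pair lists members 1 and 2.

| $\overline z_{\mathcal N}$ | $\pi^*$ | $W$ | Rewards in [1] | VoC in [1] | Rewards (5) | VoC under (5) |
|---|---|---|---|---|---|---|
| 4 | 4 | 20 | (6, 6) | (7.5, 3.5) | (8, 4) | (9.5, 1.5) |
| 6 | 3 | 25 | (6, 6) | (12, 4) | (8, 4) | (14, 2) |
| 8 | 2 | 28 | (4, 4) | (15.5, 3.5) | (5.5, 2.5) | (17, 2) |
| 10 | 1 | 29 | (0, 0) | (18, 2) | (0, 0) | (18, 2) |

The two policies have the same prices, schedules, and total rewards. Under [1], member 2 would oppose a free expansion from 6 to 10. Under (5), neither member loses from any expansion.

## VI. Conclusion

When demand is substitutable across periods, a community can share its optimal welfare so that every member prefers to join and no member loses from added import capacity. For pure consumers, this condition is exact in the sense of Theorem 2. With lossless storage, the guarantee extends to both directions in all communities exactly when no export rate exceeds any retail rate.

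These guarantees have costs. Monotonicity can weaken coalitional stability, as Theorem 4 quantifies. The rewards use individual demand curves, whereas [1] needs only their sum. We have assumed truthful, price-taking members who follow the operator's schedule when indifferent. Two cases remain unresolved: generation that is revealed during the horizon, and full monotonicity with lossy storage when the condition in Theorem 3(b) fails.

## Appendix: Proofs

We use the minimax theorem [16] in the following form. If $\ell(x,p)$ is concave and upper semicontinuous in $x$ on a compact convex set, and affine in $p\in\mathbb R^n$, then $\inf_p\max_x\ell=\max_x\inf_p\ell$.

We also use these standard facts about real functions on products of intervals [11]:

- A function is submodular if and only if it is submodular in each pair of coordinates, with the others fixed.
- Functions of one coordinate are submodular, as are convex functions of $\alpha y_a-\beta y_b$ with $\alpha,\beta\ge0$.
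- Sums preserve submodularity. So does taking the infimum over some coordinates, when it is finite.

### A. Proof of Lemma 1

For $\underline a\preceq0\preceq\overline a$, maximizing period by period gives
$$\max_{y\in[\underline a,\overline a]}\{p^\top y-P^{\rm NEM}(y)\}=\overline a^\top[p-\pi^+]^+-\underline a^\top[\pi^--p]^+.\tag{6}$$

(a) The benchmark schedule lies in $[\underline a_i,\overline a_i]$. Using it both in $\phi_i$ and in (6) gives $F_i(p)\ge B_i$. Also, by (6),
$$\sum_iF_i(p)=\max_{z_i\in\mathcal X_i,\ y\in[\underline z_{\mathcal N},\overline z_{\mathcal N}]}\Big\{\sum_iU_i(z_i)-P^{\rm NEM}(y)+p^\top(y-z_{\mathcal N})\Big\}.\tag{7}$$
Exchanging the infimum over $p$ with the maximum forces $y=z_{\mathcal N}$ and gives $W$.

(b) At $p^*$, an optimal schedule with $y=z_{\mathcal N}$ attains the maximum in (7). That maximum separates across members, so each $z_i$ is a best response. Member $i$ pays $U_i(z_i)-S_i$. These payments sum to $\sum_iU_i(z_i)-W=P^{\rm NEM}(z_{\mathcal N})$.

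(c) Insert the given schedule in (7), with $y=z_{\mathcal N}+\delta\operatorname{sgn}(p)$. This gives $\sum_iF_i(p)\ge\delta\|p\|_1-C_0$, with $C_0$ independent of $e$. Since $W$ is bounded above uniformly in $e$, minimizers exist and are uniformly bounded. □

### B. Proof of Lemma 2

The function $\phi_i$ is the sum of the corresponding functions of the devices. For a static device, it is a sum of functions of one price each.

For a storage device, attach multipliers $\nu_t$ to (3), and set $\nu_{T+1}:=0$. The minimax theorem gives
$$\phi(p)=\inf_\nu\Big\{\rho x_0\nu_1+\sum_t\Big[w_t\nu_t+G_t^c(\eta^c\nu_t-p_t)+G_t^d(p_t-\nu_t/\eta^d)+G_t^x(\rho\nu_{t+1}-\nu_t)\Big]\Big\}.\tag{8}$$
Each $G$ has the form $G(\lambda)=\max_{y\in I}\{u(y)+\lambda y\}$, where $I$ and $u$ are the interval and utility of the relevant variable. It is therefore finite and convex. Every term of (8) is then submodular in $(p,\nu)$, so $\phi$ is submodular. □

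### C. Proof of Lemma 3

*Step 1: a lattice inequality.* Let $\Phi$ be submodular on a compact sublattice of Euclidean space. Let $g$ be nonincreasing and $h$ nondecreasing, with all three functions continuous. We claim that
$$\min(\Phi+g+h)-\min(\Phi+h)\ \ge\ \min(\Phi+g)-\min\Phi.\tag{9}$$
Let $a$ minimize $\Phi+g+h$, and let $b$ minimize $\Phi$. Then
$$(\Phi+g)(a\vee b)+(\Phi+h)(a\wedge b)\le\Phi(a)+\Phi(b)+g(a)+h(a),$$
which implies (9).

*Step 2: part (a).* For $L=0$ we have $S_i^0=\min_QF_i$, so (a) and (b) are immediate. Let $L\ge1$. The chains $p^{i+1}\preceq\dots\preceq p^{i+L}$ in $Q$ form a compact sublattice of $Q^L$. On it, define
$$\Phi:=\sum_{k=i+1}^{i+L}F_k(p^k),\qquad g:=\min\{F_i(p):\underline p\preceq p\preceq p^{i+1}\}.$$
Then $\Phi$ is submodular, $g$ is continuous and nonincreasing, and
$$S_i^L=\min(\Phi+g)-\min\Phi.$$
Since $\min_QF_i\le g\le F_i(\underline p)$, part (a) follows. In particular, $S_i^1\ge S_i^0$.

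*Step 3: monotonicity in $L$.* Take
$$h:=\min\{F_{i+L+1}(p):p^{i+L}\preceq p\preceq\overline p\},$$
which is continuous and nondecreasing. The left side of (9) is then $S_i^{L+1}$. Hence $S_i^L$ is nondecreasing in $L$, and it converges by (a).

*Step 4: part (b).* Take $h:=\sum_{k=i+1}^{i+L}D_k(p^k)$. Since $D_i\ge0$, the replacement changes $g$ to some $g'\ge g$. The new value of $S_i^L$ is
$$\min(\Phi+g'+h)-\min(\Phi+h),$$
which is at least the left side of (9), and hence at least the old value.

*Step 5: part (c).* Let $w:=\min_Q\sum_iF_i$ and $v_K:=V(1,KN)$, with $v_0=0$. A constant chain gives $v_K\le Kw$.

For a lower bound, divide any chain of length $KN$ into $K$ consecutive blocks of length $N$. Replace all prices in a block by its first price. The block's value is then at least $w$, and it has changed by at most
$$\Big(\sum_i\Lambda_i\Big)\|p^{\rm last}-p^{\rm first}\|_1.$$
Because the chain is nondecreasing, these distances sum over the blocks to at most $\|\overline p-\underline p\|_1$. Therefore
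$$Kw-C\le v_K\le Kw.\tag{10}$$

By periodicity, $V(N+1,KN)=v_{K-1}$. Telescoping gives
$$\delta_K:=v_K-v_{K-1}=\sum_{i=1}^N\big[V(i,KN)-V(i+1,KN)\big]=\sum_{i=1}^NS_i^{KN-i}.$$
Thus $\delta_K$ is nondecreasing and tends to $\sum_iS_i^\infty$. Its running averages $v_K/K$ tend to $w$ by (10), so $\sum_iS_i^\infty=w$. Finally,
$$w\ge\sum_iS_i^{KN}\ge\delta_K\ge\frac{v_K}{K}\ge w-\frac CK.\qquad\square$$

### D. Proof of Theorem 1

(a) The functions (1) are submodular on $Q$. They are Lipschitz because each $\mathcal X_i$ is bounded. Lemmas 1(a) and 3(a) give $S_i^\infty\ge B_i$, and Lemma 3(c) gives $\sum_iS_i^\infty=W$. An import relaxation adds
$$D_i(p)=(\overline a_i'-\overline a_i)^\top[p-\pi^+]^+$$
to $F_i$. This function is nonnegative and nondecreasing, so Lemma 3(b) gives monotonicity.

(b) We first record a *compactness argument*. Suppose that maps $S^{(M)}:\mathcal E\to\mathbb R^N$, indexed by large integers $M$, satisfy $S_i^{(M)}\ge B_i$, and that $\sum_iS_i^{(M)}(e)\to W(e)$ for each $e$. Then each sequence $S_i^{(M)}(e)$ is bounded. By Tychonoff's theorem, the maps have a cluster point in the topology of pointwise convergence. This cluster point is a sharing rule. It satisfies every inequality $S_i(e')\ge S_i(e)$ that all the maps satisfy.

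Apply this to the limits (4) for $Q_M=[-M,M]^T$. They dominate the benchmarks and are import-monotone, as in (a). Their sums are $\min_{Q_M}\sum_iF_i$, which tends to $W$.

For export monotonicity, use the submodular functions $p\mapsto F_i(-p)$. An export relaxation adds $(\underline a_i-\underline a_i')^\top[\pi^-+p]^+$, which is nonnegative and nondecreasing. □

### E. Proof of Theorem 2

*Sufficiency.* A consumer's $\phi_i$ is nonincreasing, so $F_i(p\vee\pi^+)\le F_i(p)$. Hence $W=\inf_{p\succeq\pi^+}\sum_iF_i(p)$. Repeat Appendix D with $Q_M=[\pi^+,\pi^++M\mathbf 1]$.

*Necessity.* Suppose that $\phi_1$ is not submodular on $\{p\succeq\pi^+\}$. Then it fails to be submodular in some two periods $s\ne t$, with the other prices fixed. Write this restriction as $\varphi(p_s,p_t)$. There are $a<a'$ and $b<b'$ with
$$\varphi(a,b)-\varphi(a,b')>\varphi(a',b)-\varphi(a',b').$$
Both $\varphi(a,\cdot)$ and $\varphi(a',\cdot)$ are Lipschitz. Hence there is $\beta\in(b,b')$ at which both are differentiable and
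$$-\partial_t\varphi(a,\beta)>-\partial_t\varphi(a',\beta).$$

Let $p,p'$ be the price vectors corresponding to $(a,\beta)$ and $(a',\beta)$, and let $z,z'$ be best responses to them. Since $-z$ and $-z'$ are subgradients of $\phi_1$, we have $z_t>z_t'$. Adding the two optimality inequalities gives $(p-p')^\top(z-z')\le0$, so $z_s\ge z_s'$. Let $m$ be $z$ with its $s$th entry replaced by $z_s'$. Then $0\preceq m\preceq z$.

Choose $R$ larger than all entries of $z$ and $z'$. Let $u_s=0$ and $u_\tau=R$ for $\tau\ne s$. Member 2 is the linear consumer with
$$\mathcal X_2=[0,2u],\qquad U_2(y)=p^\top y=p'^\top y.$$
Define
$$b_2:=(p-\pi^+)^\top u,\qquad H(v):=\phi_1(v)+(v-\pi^+)^\top m.$$

Consider three profiles with zero export OEs and no spare capacity. Their import OEs $(\overline z_1,\overline z_2)$ are
$$e=(m,u),\qquad e'=(z,u),\qquad e''=(m,2u).$$
Both $e'$ and $e''$ are import relaxations of $e$. Suppose that $S$ is an import-monotone sharing rule.

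*At $e'$:* We have $F_1(p)=U_1(z)-\pi^{+\top}z\le B_1(e')$ and $F_2(p)=b_2$. Therefore
$$S_2(e)\le S_2(e')\le W(e')-B_1(e')\le b_2.$$

*At $e''$:* Obtain $p''$ from $p'$ by lowering its $t$th entry by $\delta\in(0,\beta-\pi_t^+)$. Then
$$F_2(p'')=2R\delta+2(p''-\pi^+)^\top u=2b_2=B_2(e'').$$
It follows that $S_1(e)\le S_1(e'')\le F_1(p'')=H(p'')$. Since $\partial_tH(p')=z_t-z_t'>0$, a small $\delta$ gives $S_1(e)<H(p')$.

*At $e$:* The schedule $(z',\,u+m-z')$ is feasible. Its welfare is
$$U_1(z')+p'^\top(u+m-z')-\pi^{+\top}(u+m)=H(p')+b_2.$$
Thus $W(e)\ge H(p')+b_2>S_1(e)+S_2(e)$, a contradiction. □

### F. Proof of Theorem 3

(a) Choose $\gamma$ with $\max_t\pi_t^-\le\gamma\le\min_t\pi_t^+$, and let $M>\gamma$. We use one queue for prices above $\gamma$ and another for prices below it.

*Step 1: representation.* For a lossless device, every $G$ in (8) except $G_T^x$ is the support function of an interval $[l,u]$. It equals $l\lambda+(u-l)[\lambda]^+$, evaluated at a difference of two variables. The term $G_T^x$ depends only on $\nu_T$. Hence $F_i(p)=\inf_\nu\Psi_i(p,\nu)$, where, with $y=(p,\nu)$, each $\Psi_i$ has the form
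$$\Psi(y)=\sum_a\psi_a(y_a)+\sum_{a,b}c_{ab}[y_a-y_b]^+.\tag{11}$$
Here the $\psi_a$ are finite and convex, and $c_{ab}\ge0$. The sum $\sum_i\Psi_i$, with separate multipliers for each member, has the same form.

Let $F_i^M$ be obtained by restricting all multipliers to $[-M,M]$. It is submodular and Lipschitz on $Q:=[-M,M]^T$. Moreover, $F_i^M\ge F_i\ge B_i$, and $\min_Q\sum_iF_i^M\to W$ as $M\to\infty$.

*Step 2: minimization by levels.* We use a standard decomposition (see [17]) and include its proof. For $\theta\in(-M,M)$, define the submodular set function
$$k_\theta(A):=\sum_{a\in A}\psi_a'(\theta+)+\sum_{a\in A,\ b\notin A}c_{ab}.$$
If all coordinates of $y$ lie in $[-M,M]$, then
$$\Psi(y)=\Psi(-M\mathbf 1)+\int_{-M}^Mk_\theta(\{a:y_a>\theta\})\,d\theta.$$
For a box $[l,u]$ within these bounds, call $A$ *admissible at $\theta$* if
$$\{a:l_a>\theta\}\subseteq A\subseteq\{a:u_a>\theta\}.$$
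We claim that
$$\min_{[l,u]}\Psi=\Psi(-M\mathbf 1)+\int_{-M}^M\min_{A\text{ admissible at }\theta}k_\theta(A)\,d\theta.\tag{12}$$

Let $A_\theta$ be the smallest admissible minimizer, which exists by submodularity. For $\theta<\theta'$, put $I:=A_\theta\cap A_{\theta'}$ and $J:=A_\theta\cup A_{\theta'}$. Then $I$ is admissible at $\theta'$, and $J$ is admissible at $\theta$. Convexity of the $\psi_a$, followed by submodularity, gives
$$k_{\theta'}(A_{\theta'})-k_{\theta'}(I)\ge k_\theta(A_{\theta'})-k_\theta(I)\ge k_\theta(J)-k_\theta(A_\theta)\ge0.$$
So $I$ is a minimizer at $\theta'$, and $A_{\theta'}\subseteq A_\theta$.

Set $y_a:=\sup\{\theta:a\in A_\theta\}$, or $-M$ if this set is empty. Then $y\in[l,u]$, and its level sets equal $A_\theta$ for all but finitely many $\theta$. Every point of $[l,u]$ has admissible level sets, so (12) follows.

*Step 3: splitting at $\gamma$.* Let $Q^+:=[\gamma,M]^T$ and $Q^-:=[-M,\gamma]^T$. For $G=F_i^M$ and for $G=\sum_iF_i^M$, we claim that
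$$\min_{Q^+}G+\min_{Q^-}G-G(\gamma\mathbf 1)=\min_QG.\tag{13}$$
Apply (12) to each of the four terms. For $\theta<\gamma$, the boxes $Q^+$ and $\{\gamma\mathbf 1\}$ have the same admissible sets, as do $Q^-$ and $Q$. For $\theta>\gamma$, the matching pairs are $Q^-$ with $\{\gamma\mathbf 1\}$, and $Q^+$ with $Q$. The integrands of the two sides therefore agree almost everywhere, proving (13).

*Step 4: the rule.* Let $S^+$ be the limit (4) for the functions $F_i^M$ on $Q^+$. Let $S^-$ be the limit for $p\mapsto F_i^M(-p)$ on $-Q^-$. Define
$$S_i^{(M)}:=S_i^++S_i^--F_i^M(\gamma\mathbf 1).$$
Lemma 3 and (13) give $S_i^{(M)}\ge B_i$ and $\sum_iS_i^{(M)}=\min_Q\sum_iF_i^M$.

The export term of (1) vanishes on $Q^+$, and the import term vanishes on $Q^-$. Hence $S^+$ depends only on the import OEs, $S^-$ depends only on the export OEs, and $F_i^M(\gamma\mathbf 1)$ depends on neither. By Lemma 3(b), $S^{(M)}$ is fully monotone. The compactness argument in Appendix D completes the proof of (a).

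(b) Each of two members has fixed generation $1$ at $s$, a fixed load $\eta$ at $t$, and zero utility. Each has a battery with $\rho=1$, $\eta^c=\eta$, $\eta^d=1$, and capacity $2$, which must start and end at charge $1$. It can draw up to one unit at $s$, can discharge at $t$, and is otherwise idle. A member's feasible net consumptions are therefore
$$(z_s,z_t)=(-y,\eta y),\qquad y\in[0,1].$$

Put $g:=\pi_s^--\eta\pi_t^+>0$. A group of $n$ members with export capacity $a$ at $s$ and import capacity $\eta b$ at $t$ has welfare $g\min\{a,b,n\}$.

Take no spare capacity. At $e$, give member 1 the pair $(a,b)=(0,1)$ and member 2 the pair $(1,0)$. Then $W(e)=g$.

Relaxing member 1 to $(1,1)$ gives $W=g=B_1$, so export monotonicity forces $S_2(e)\le0$. Relaxing member 2 to $(1,1)$ instead gives $W=g=B_2$, so import monotonicity forces $S_1(e)\le0$. This contradicts $S_1(e)+S_2(e)=g$.

Finally, if the condition in (a) fails, then $\pi_s^->\pi_t^+$ for some $s,t$. Necessarily $s\ne t$, so (b) applies with $\eta=1$. □

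### G. Proof of Theorem 4

*Welfare and profit neutrality.* The price and schedule are those of [1]. Welfare optimality and the two volumetric axioms are therefore unchanged.

If $\pi^+<\theta<\pi^*$, then $n_{\mathcal N}(\theta)\ge\overline z_{\mathcal N}$, so $\sum_iq_i(\theta)=\overline z_{\mathcal N}$. Under import congestion, the rewards thus total $(\pi^*-\pi^+)\overline z_{\mathcal N}$. Under export congestion, they similarly total $(\pi^*-\pi^-)\underline z_{\mathcal N}$. Otherwise they vanish. In each case, the total equals $\pi^*z_{\mathcal N}-P^{\rm NEM}(z_{\mathcal N})$.

*Monotonicity.* For $\theta>\max\{\pi^+,\pi^*\}$ or $\theta<\min\{\pi^-,\pi^*\}$, the relevant community limit is satisfied without rationing, so $\kappa(\theta)=\infty$. Using $\phi_i'=-n_i$, the surplus $S_i=\phi_i(\pi^*)+A_i$ becomes
$$S_i=\phi_i(p^o)-\int_{\pi^+}^{\infty}[n_i-\overline z_i-\kappa]^+\,d\theta-\int_{-\infty}^{\pi^-}[\underline z_i-\kappa-n_i]^+\,d\theta.\tag{14}$$

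Under an import relaxation, for $\theta>\pi^+$ and the old value of $\kappa(\theta)$,
$$\sum_j\min\{n_j,\overline z_j'+\kappa\}\le\overline z_{\mathcal N}+\sum_j(\overline z_j'-\overline z_j)\le\overline z_{\mathcal N}'.$$
So $\kappa(\theta)$ does not decrease, and the first integral in (14) does not increase. The other terms are unchanged. Export relaxations are symmetric.

*Individual rationality and stability.* Let $F_i^0$ be (1) with member $i$'s own OEs in place of $\overline a_i,\underline a_i$. Its derivative $f_i$ equals $\overline z_i-n_i$ above $\pi^+$, $\underline z_i-n_i$ below $\pi^-$, and $-n_i$ between them. By Lemma 1(a),
$$B_i=\inf F_i^0,\qquad W_{\mathcal C}=\inf\sum_{i\in\mathcal C}F_i^0.$$
Any convex $G:\mathbb R\to\mathbb R$ that is bounded below satisfies
$$\inf G=G(p^o)-\int_{p^o}^\infty[G']^-\,d\theta-\int_{-\infty}^{p^o}[G']^+\,d\theta.$$
Consequently,
$$W_{\mathcal C}-\sum_{i\in\mathcal C}B_i=\int_{\mathbb R}\min\Big\{\sum_{i\in\mathcal C}[f_i]^+,\ \sum_{i\in\mathcal C}[f_i]^-\Big\}\,d\theta.\tag{15}$$
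Set $\kappa:=\infty$ on $[\pi^-,\pi^+]$. Since $F_i^0(p^o)=\phi_i(p^o)$, subtracting $B_i$ from (14) gives
$$\mathrm{VoC}_i=\int_{p^o}^\infty\min\{[f_i]^-,\kappa\}\,d\theta+\int_{-\infty}^{p^o}\min\{[f_i]^+,\kappa\}\,d\theta\ \ge0.\tag{16}$$

Fix $\theta>\pi^+$ and put $X:=\sum_{j\in\mathcal N}[f_j]^+$. If $X>0$, at most $N-1$ members have $f_j<0$. For $k\ge0$, it follows that
$$\sum_j\min\{n_j,\overline z_j+k\}\le\sum_j\overline z_j-X+(N-1)k.$$
Hence $\kappa\ge X/(N-1)$, which also holds when $X=0$. Therefore
$$\sum_{i\in\mathcal C}\min\{[f_i]^-,\kappa\}\ge\min\Big\{\sum_{i\in\mathcal C}[f_i]^-,\kappa\Big\}\ge\frac1{N-1}\min\Big\{\sum_{i\in\mathcal C}[f_i]^-,\ \sum_{i\in\mathcal C}[f_i]^+\Big\}.$$
The case $\theta<\pi^-$ is symmetric. On $[\pi^-,\pi^+]$, the corresponding inequality is immediate because $\kappa=\infty$. Comparing (15) and (16) proves $1/(N-1)$-stability.

*Optimality of the factor.* Take no generation, zero export OEs, and no spare capacity. One member has no load and has import OE $1$. Each of the other $N-1$ members has import OE $0$ and utility
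$$(\pi^++1)z-\tfrac{\varepsilon}{2}z^2\quad\text{on }[0,1],\qquad 0<\varepsilon\le1.$$
All benchmarks are zero, and $W\le1$.

Raising each of these $N-1$ OEs to $1$ gives $W=\sum_iB_i$, so the idle member then receives zero. Under an import-monotone sharing rule, it also receives zero at the original profile. Some other member receives at most $1/(N-1)$ there.

These two members could obtain $1-\varepsilon/2$ on their own. Thus $\alpha$-stability requires $\alpha(1-\varepsilon/2)\le1/(N-1)$, which fails for small $\varepsilon$ whenever $\alpha>1/(N-1)$. □

## References

[1] A. S. Alahmed, G. Cavraro, A. Bernstein, and L. Tong, "A decentralized market mechanism for energy communities under operating envelopes," arXiv:2402.17201, 2024.

[2] A. S. Alahmed and L. Tong, "Dynamic net metering for energy communities," *IEEE Trans. Energy Markets, Policy Regul.*, vol. 2, no. 3, pp. 289–300, 2024.

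[3] A. S. Alahmed, G. Cavraro, A. Bernstein, and L. Tong, "Operating-envelopes-aware decentralized welfare maximization for energy communities," arXiv:2310.07157, 2023.

[4] B. Crowley, J. Kazempour, and L. Mitridati, "How can energy communities provide grid services? A dynamic pricing mechanism with budget balance, individual rationality, and fair allocation," arXiv:2309.05363, 2023.

[5] M. Jeon, L. Tong, and Q. Zhao, "Threshold pricing for distributed scheduling of flexible demands in energy communities," arXiv:2608.27174, 2026.

[6] H. Moulin and W. Thomson, "Can everyone benefit from growth? Two difficulties," *J. Math. Econ.*, vol. 17, pp. 339–345, 1988.

[7] H. Moulin, "An application of the Shapley value to fair division with money," *Econometrica*, vol. 60, no. 6, pp. 1331–1349, 1992.

[8] S. Ambec, "Sharing a common resource with concave benefits," GAEL Working Paper 2006-03, 2006.

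[9] C. Blier-Wong and J.-G. Lauzier, "Designing entry-monotone risk-sharing pools," arXiv:2606.00972, 2026.

[10] S. Ambec and Y. Sprumont, "Sharing a river," *J. Econ. Theory*, vol. 107, pp. 453–462, 2002.

[11] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, pp. 305–321, 1978.

[12] A. S. Kelso and V. P. Crawford, "Job matching, coalition formation, and gross substitutes," *Econometrica*, vol. 50, pp. 1483–1504, 1982.

[13] L. M. Ausubel and P. R. Milgrom, "Ascending auctions with package bidding," *Frontiers of Theoretical Economics*, vol. 1, no. 1, 2002.

[14] F. Gul and E. Stacchetti, "Walrasian equilibrium with gross substitutes," *J. Econ. Theory*, vol. 87, pp. 95–124, 1999.

[15] B. Klaus, H. Peters, and T. Storcken, "Reallocation of an infinitely divisible good," *Econ. Theory*, vol. 10, pp. 305–333, 1997.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

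[17] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, vol. 48, pp. 686–701, 2001.
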